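# AN ISOPERIMETRIC PROPERTY OF GEOMETRIC QUANTILE REGIONS UNDER CENTRAL SYMMETRY OR IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Extreme geometric quantile regions are known to be large and badly oriented, and standardising the data has been suggested as a remedy. We ask how small these regions can be. We prove that, at every level, the symmetric decreasing rearrangement of a density has a geometric quantile region of no larger volume than the density itself. Equality at a single level forces the two densities to be translates of each other. The result holds for centrally symmetric densities in every dimension $d\ge3$, and for all densities when $d$ exceeds an absolute constant. No moment or smoothness condition is needed. The proof exhibits an explicit star-shaped subset of the quantile region. It follows that, for unimodal elliptical distributions in dimension $d\geq 3$, whitening is the only linear transformation–retransformation, up to similarities, that minimises the volume of the region, whatever the level.

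**Key-Words:**

- *geometric quantile; isoperimetric inequality; rearrangement; scale curve; transformation–retransformation.*

**AMS Subject Classification:**

- 62H05, 60E15, 26D15.

## 1. INTRODUCTION

Let $X$ have a density $f$ on $\mathbb R^d$, and write $U(x)=x/\|x\|$, with $U(0)=0$. The map
$$G(x)=\mathbb E\,U(x-X)$$
is the gradient of the convex function $x\mapsto\mathbb E(\|x-X\|-\|X\|)$. For $d\ge 2$ it is a homeomorphism from $\mathbb R^d$ onto the open unit ball, and its inverse $q$ is the geometric quantile function [3, 7]. The quantile region of level $\alpha\in(0,1)$ is
$$Q_f(\alpha)=\{q(u):\|u\|\le\alpha\}=\{x:\|G(x)\|\le\alpha\},$$
also written $Q_X(\alpha)$. Its volume $|Q_f(\alpha)|$, as a function of $\alpha$, is the scale curve of Serfling [10].

Girard and Stupfler [5] proved that, if $X$ has a finite covariance matrix $\Sigma$, then for every unit vector $u$,
$$(1-\alpha)\|q(\alpha u)\|^2\to\tfrac12(\operatorname{tr}\Sigma-u'\Sigma u)\qquad\text{as }\alpha\uparrow1.\tag{1.1}$$
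Extreme regions thus grow without bound even for compactly supported data, and they are longest where the variance is smallest. Girard and Stupfler suggested that transformation–retransformation [2, 11] could correct this shape, and left its study open.

Formula (1.1) hints at an extremal property. By Jensen's inequality, the limiting shape has least volume, for a given $\operatorname{tr}\Sigma$, when $\Sigma$ is a multiple of the identity. Moreover, among all rearrangements of $f$, the trace is smallest for the symmetric decreasing rearrangement $f^*$. Does this comparison persist at fixed levels, where $q$ has no closed form and the covariance matrix need not even exist? We prove that
$$|Q_f(\alpha)|\ \ge\ |Q_{f^*}(\alpha)|\qquad\text{for every }\alpha\in(0,1)\tag{1.2}$$
in two situations: when $d\ge3$ and $f$ is centrally symmetric, and when $d$ is at least an absolute constant $d_0$ and $f$ is arbitrary. In both we determine the cases of equality.

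Earlier work on the size of these regions is mostly asymptotic. Regularly varying tails are treated in [4], the escape to infinity is obtained under minimal assumptions in [9], and the shapes are compared numerically with transport-based contours in [6]. The closest non-asymptotic result we know of is that of Singha, Kratz and Vadlamani [12]. They show that extreme regions of a fully supported distribution contain a halfspace depth region, whose level involves a constant depending on the distribution and the dimension. Inequality (1.2) has the optimal constant at all levels. It is in the spirit of Talenti's comparison theorem [13], but concerns the level sets of the gradient of a potential rather than those of the potential.

We use the layer cake representation and the bathtub principle [8]. These control the radial component of $G$. The main work is to show that the tangential component costs nothing. One step in this direction, Lemma 5.3, is a spherical variant of Anderson's inequality [1] in which monotonicity is replaced by an averaged condition of Hardy type.

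Section 2 states the main results, and Section 3 applies them to transformation–retransformation. Section 4 discusses their limits. All proofs are in Section 5.

## 2. THE VOLUME OF GEOMETRIC QUANTILE REGIONS

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and $B_t$ the centred ball of radius $t$. For $\lambda\in I=(0,\operatorname{ess\,sup}f)$, put $E_\lambda=\{f>\lambda\}$. Then $f=\int_I\mathbf 1_{E_\lambda}d\lambda$ almost everywhere, and $f^*$ is obtained by replacing each $E_\lambda$ with the centred ball of the same volume.

Fix $\alpha\in(0,1)$. By Proposition 2.2 in [5], $Q_{f^*}(\alpha)$ is a centred ball. Let $r$ be its radius, and define $t_\lambda>0$ by $|E_\lambda|=|B_{rt_\lambda}|$. We work under one of two conditions, each of which specifies a centre $z\in\mathbb R^d$.

- **(S)** $d\ge3$ and $f$ is symmetric about $z$, that is, $f(z+y)=f(z-y)$ for almost every $y$.
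- **(H)** $d\ge d_0$, where $d_0$ is the absolute constant of Lemma 5.2. Here $f$ is arbitrary, and $z$ is the geometric median of the density proportional to $\int_I t_\lambda(1+t_\lambda^2)^{-1/2}\mathbf 1_{E_\lambda}\,d\lambda$.

Define
$$\kappa_t(c)=\frac{1-tc}{\sqrt{1-2tc+t^2}},\qquad K(\theta)=\int_I\int_{E_\lambda}\kappa_{t_\lambda}\big(\langle\theta,U(y-z)\rangle\big)\,dy\,d\lambda,\qquad \overline K=\int K\,d\sigma .$$
The first result gives an explicit inner approximation of the quantile region.

**Theorem 2.1.** *Assume (S) or (H). Then $\overline K<\alpha$, and $Q_f(\alpha)$ contains the set*
$$\mathcal S=\Big\{z+\rho\theta:\ \theta\in S^{d-1},\ \rho>0,\ \ \rho^d\le r^d\,\frac{\alpha-K(\theta)}{\alpha-\overline K}\Big\}.$$

The ratio in this formula has mean one over the sphere, which leads to the main result.

**Theorem 2.2.** *Assume (S) or (H), and let $\alpha\in(0,1)$.*

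- **(i)** *It holds that $|Q_f(\alpha)|\ge|Q_{f^*}(\alpha)|$.*
- **(ii)** *Equality holds if and only if $f$ is almost everywhere equal to a translate of $f^*$.*

**Consequence 1.** Under (S) or (H), one value of the scale curve, together with the volumes of the level sets of $f$, determines whether $f$ is spherical and unimodal. The scale curves of $f$ and $f^*$ either coincide or do not meet on $(0,1)$.

**Consequence 2.** The growth of extreme regions has a sharp lower bound that needs no moments. Assume (S) or (H), and let $f\le M$. Then
$$|Q_f(\alpha)|\ge M^{-1}r_d(\alpha)^d,\tag{2.1}$$
where $r_d(\alpha)$ is the radius of the quantile region of the uniform distribution on $B_1$. The uniform distribution on a ball of volume $1/M$ attains this bound. By (1.1),
$$r_d(\alpha)^2\sim\frac{d-1}{2(d+2)(1-\alpha)}\qquad\text{as }\alpha\uparrow1.$$

## 3. OPTIMAL TRANSFORMATION–RETRANSFORMATION

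For a bijection $T$ of $\mathbb R^d$, the transformed–retransformed region is $T^{-1}(Q_{T(X)}(\alpha))$. Let $X=x_0+AY$, where $A$ is invertible and $Y$ has a spherical density that is nonincreasing along rays. Whitening corresponds to $T(x)=A^{-1}(x-x_0)$. It produces the ellipsoid
$$\mathcal E(\alpha)=x_0+A\,Q_Y(\alpha),$$
which has the shape of the density contours.

**Theorem 3.1.** *Let $X$ be as above, $d\ge3$ and $\alpha\in(0,1)$.*

- **(i)** *For every invertible matrix $L$, $\ |L^{-1}Q_{LX}(\alpha)|\ge|\mathcal E(\alpha)|$. Equality holds if and only if $LA$ is a multiple of an orthogonal matrix.*
- **(ii)** *If $d\ge d_0$, then $|T^{-1}(Q_{T(X)}(\alpha))|\ge|\mathcal E(\alpha)|$ for every bimeasurable bijection $T$ that preserves volume.*

Taking $L$ to be the identity shows that the raw region of a non-spherical $X$ of this form has strictly larger volume than the whitened one. The distortion found in [5] at extreme levels therefore has a cost at every level, however heavy the tails.

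## 4. CONCLUDING REMARKS

For unimodal elliptical data in dimension $d\ge3$, the remedy suggested in [5] is optimal, in terms of volume, among linear transformations. By (2.1), it cannot slow the growth of the regions.

Our results do not cover the plane, nor non-symmetric densities with $d<d_0$. The constant $d_0$ is effective, but we have not computed it. Under (H), the size of the dimension is used only in Lemma 5.2, an explicit integral inequality with two real parameters. Theorems 2.1 and 2.2 hold for all densities in any dimension in which that inequality is true.

## 5. PROOFS

Paragraph 5.1 states four lemmas. The main results are deduced from them in Paragraph 5.2, and the lemmas are proved in Paragraph 5.3.

### 5.1. Preliminary results

Write a point outside the first axis as
$$y=s(ce_1+S\omega),\qquad s>0,\quad |c|<1,\quad S=\sqrt{1-c^2},$$
where $\omega$ is a unit vector orthogonal to $e_1$. Put $w=\langle\omega,e_2\rangle$ and $D_s=\|e_1-y\|=\sqrt{1-2sc+s^2}$. Then $\langle U(e_1-y),e_1\rangle=\kappa_s(c)$, and
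$$\partial_s\kappa_s(c)=-\frac{sS^2}{D_s^3},\qquad \kappa_s(c)+c=S^2\int_0^{1/s}(1-2uc+u^2)^{-3/2}du .\tag{5.1}$$

The first lemma handles condition (S).

**Lemma 5.1.** *Let $d\ge3$ and $t>0$. Put $A(y)=\frac12\{U(e_1-y)+U(e_1+y)\}$ and $k(y)=\langle A(tU(y)),e_1\rangle$. For every unit vector $v$,*
$$\int_{\mathbb R^d}\big(\langle A,v\rangle-k\big)_+dy\ \le\ \int_{\mathbb R^d}\big(\langle A,e_1\rangle-k\big)_+dy .$$

For condition (H), set $\delta=(1+t^2)^{-1/2}$, $\gamma=t\delta$, $\xi=s/t$ and
$$F=\kappa_s(c)-\kappa_t(c),\qquad B=S\Big(\gamma-\frac s{D_s}\Big),\qquad N=\kappa_s(c)+\gamma c+\delta .$$
Thus $U(e_1-y)+\gamma U(y)=(N-\delta)e_1+B\omega$. By (5.1),
$$N\ge(\gamma+\delta-1)+S^2\int_0^{1/s}(1+u)^{-3}du,\qquad\text{where }\gamma+\delta-1>0.\tag{5.2}$$

**Lemma 5.2.** *There is an absolute constant $d_0\geq 3$ such that, for all $d\ge d_0$, $t>0$ and $\zeta\in\mathbb R$,*
$$\int_{\mathbb R^d}\big(F+2\zeta wB-\zeta^2N\big)_+dy\ \le\ \int_{\mathbb R^d}F_+\,dy .$$

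The next two lemmas are used to prove Lemmas 5.1 and 5.2, respectively.

**Lemma 5.3.** *Let $R$, $\widetilde R$ and $g$ be positive continuous functions on $(0,\pi/2)$. Assume that $g$ is nondecreasing, $\widetilde R$ is nonincreasing, $R\le\widetilde R$, and*
$$\int_0^\vartheta R\ d(\sin^{d-1})\ \ge\ \widetilde R(\vartheta)\sin^{d-1}\vartheta\qquad\text{for all }\vartheta .\tag{5.3}$$
*View them as functions on the hemisphere $\{p\in S^{d-1}:p_1>0\}$ through $p_1=\cos\vartheta$. Then, for every unit vector $v$,*
$$\int_{p_1>0}(\langle p,v\rangle-g)_+R\,d\sigma\ \le\ \int_{p_1>0}(p_1-g)_+R\,d\sigma .$$

**Lemma 5.4.** *There is an absolute constant $\xi_0>1$ such that, if $\xi>1$ and $w^2B^2>N|F|$, then*
$$\xi<\xi_0\qquad\text{and}\qquad\xi^2S^2(1-w^2)\le1-0.03\,w^2 .$$

### 5.2. Proofs of the main results

**Proof of Theorem 2.1:** Translate so that $z=0$. Let $W(t)=\int\kappa_t(\theta_1)\,d\sigma(\theta)$, and let $V(t)$ be the mean of $W(\|y\|)$ over $y\in B_t$. By (5.1), $W$ is strictly decreasing, so $V>W$. The definitions of $r$ and $K$ give
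$$\alpha=\int_I|E_\lambda|V(t_\lambda)\,d\lambda\ >\ \int_I|E_\lambda|W(t_\lambda)\,d\lambda=\overline K .$$
Since $\langle U(e_1-y),e_1\rangle=-\partial_{y_1}\|e_1-y\|$, the divergence theorem and the symmetry $\theta\mapsto-\theta$ yield
$$V(t)=d\int\frac{2\theta_1^2}{\|e_1+t\theta\|+\|e_1-t\theta\|}\,d\sigma(\theta)\ \ge\ \frac1{\sqrt{1+t^2}} .\tag{5.4}$$

Define
$$A_t(x,y)=\begin{cases}\frac12\{U(x-y)+U(x+y)\}&\text{under (S)},\\ U(x-y)+t(1+t^2)^{-1/2}\,U(y)&\text{under (H)},\end{cases}$$
and $k_t(\theta,y)=\langle A_t(\theta,tU(y)),\theta\rangle$. In both cases the choice of $z$ ensures that
$$G(x)=\int_I\int_{E_\lambda}A_{t_\lambda}(x,y)\,dy\,d\lambda,\qquad K(\theta)=\int_I\int_{E_\lambda}k_{t_\lambda}(\theta,y)\,dy\,d\lambda .$$

Fix $x=\rho\theta$ with $\rho>0$, and put $F_\lambda(y)=\langle A_{t_\lambda}(x,y),\theta\rangle-k_{t_\lambda}(\theta,y)$. By (5.1), away from the line $\mathbb R\theta$, this function is positive for $\|y\|<\rho t_\lambda$ and negative for $\|y\|>\rho t_\lambda$. Its integral over $B_{\rho t_\lambda}$ is $(\rho/r)^d|E_\lambda|\{V(t_\lambda)-W(t_\lambda)\}$. Hence
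$$H(x):=K(\theta)+\int_I\int_{\mathbb R^d}(F_\lambda)_+\,dy\,d\lambda=K(\theta)+(\alpha-\overline K)(\rho/r)^d ,\tag{5.5}$$
and $\mathcal S=\{x\ne0:H(x)\le\alpha\}$.

Assume (S). After a rotation and a dilation, Lemma 5.1 shows that, for every unit vector $v$,
$$\int_{E_\lambda}\big\{\langle A_{t_\lambda}(x,y),v\rangle-k_{t_\lambda}(\theta,y)\big\}\,dy\le\int_{\mathbb R^d}(F_\lambda)_+\,dy .$$
Integrating over $\lambda$ gives $\langle G(x),v\rangle\le H(x)$. Thus $\|G\|\le\alpha$ on $\mathcal S$.

Assume (H), and let $e$ be a unit vector orthogonal to $\theta$. Apply Lemma 5.2 in the same way. By (5.4), $\int_I|E_\lambda|(1+t_\lambda^2)^{-1/2}d\lambda\le\alpha$, so that
$$(1-\zeta^2)\langle G(x),\theta\rangle+2\zeta\langle G(x),e\rangle-\zeta^2\alpha\le H(x)\qquad\text{for all }\zeta\in\mathbb R .$$
For $x\in\mathcal S$, this gives $\langle G(x),v\rangle\le\alpha$ with $v=\{(1-\zeta^2)\theta+2\zeta e\}/(1+\zeta^2)$. These vectors fill $S^{d-1}\setminus\{-\theta\}$, so $\|G(x)\|\le\alpha$. □

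**Proof of Theorem 2.2:**

**(i)** By Theorem 2.1 and polar integration,
$$|Q_f(\alpha)|\ge|\mathcal S|=|B_r|\int\frac{(\alpha-K)_+}{\alpha-\overline K}\,d\sigma\ge|B_r| .$$

**(ii)** Translates of $f^*$ clearly give equality. Conversely, assume equality and take $z=0$. By dominated convergence $K$ is continuous, so $\mathcal S\cup\{0\}$ is closed. The set $Q_f(\alpha)$ is the closure of its interior, because $G$ is a homeomorphism. Since $|Q_f(\alpha)\setminus\mathcal S|=0$, it follows that $Q_f(\alpha)\subset\mathcal S\cup\{0\}$.

The function $x\mapsto\alpha\|x\|-\mathbb E(\|x-X\|-\|X\|)$ tends to $-\infty$ at infinity. It is not maximal at $0$, where its derivatives in two opposite directions add up to $2\alpha$. At a maximiser $x=\rho\theta$ we therefore have $G(x)=\alpha\theta$. Hence $x\in\mathcal S$, and (5.5) gives
$$0\ge H(x)-\langle G(x),\theta\rangle=\int_I\int_{E_\lambda\triangle B_{\rho t_\lambda}}|F_\lambda|\,dy\,d\lambda .$$
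Almost every $E_\lambda$ is thus a centred ball up to a null set, and $f=f^*$ almost everywhere. □

**Proof of (2.1):** We have $\alpha=\int f^*(y)W(\|y\|/r)\,dy$ with $W$ decreasing. Among densities bounded by $M$, this integral is largest for the uniform density on the centred ball of volume $1/M$. The quantile region of that density therefore has radius at most $r$. Conclude with Theorem 2.2(i). □

**Proof of Theorem 3.1:** Geometric quantiles are equivariant under dilations. We may therefore rescale $Y$ and $L$ so that $|\det A|=|\det L|=1$. The densities of $LX$ and $T(X)$ then both have the density of $Y$ as their rearrangement, and $LX$ is centrally symmetric. Both inequalities follow from Theorem 2.2(i). By Theorem 2.2(ii), equality holds in (i) exactly when $LA$ maps balls to balls. □

### 5.3. Proofs of the preliminary results

**Proof of Lemma 5.3:** We may assume that the right-hand side is finite and that $g(0+)<1$. Let $\vartheta_0$ solve $g(\vartheta_0)=\cos\vartheta_0$. With $p=\cos\vartheta\,e_1+\sin\vartheta\,\omega$ and $\omega$ uniform, put
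$$J(\vartheta)=\mathbb E_\omega(\langle p,v\rangle-g)_+-(\cos\vartheta-g)_+ .$$
We must show that $\int JR\,d\sigma\le0$, all integrals being over the hemisphere.

Replacing $g$ by the constant $\cos\vartheta_0$ moves it towards $\cos\vartheta$ without crossing it, and this cannot decrease $J$. So assume $g\equiv\cos\vartheta_0$. Rotation invariance of $\sigma$ then gives $\int J\,d\sigma\le0$. Moreover $J\ge0$ on $[\vartheta_0,\pi/2)$, while on $(0,\vartheta_0)$
$$\frac{J(\vartheta)}{\cos\vartheta}=\mathbb E_\omega\max\Big\{v_1+\langle\omega,v\rangle\tan\vartheta,\ \frac{\cos\vartheta_0}{\cos\vartheta}\Big\}-1 .$$
This is nondecreasing, by convexity and the symmetry of $\omega$. Hence there is $\vartheta_1\le\vartheta_0$ such that $J\le0$ before $\vartheta_1$ and $J\ge0$ after it.

If $\vartheta_1=0$, then $J=0$ almost everywhere. Otherwise, on $(0,\vartheta_1)$, the function $-J/\cos\vartheta$ is a positive mixture of indicators of intervals $(0,\vartheta)$ with $\vartheta\le\vartheta_1$. Use (5.3) on these intervals, and use $R\le\widetilde R(\vartheta_1)$ after $\vartheta_1$. This gives $\int JR\,d\sigma\le\widetilde R(\vartheta_1)\int J\,d\sigma\le0$. □

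**Proof of Lemma 5.1:** Both integrands are even, so we restrict to $y_1>0$. We foliate this half-space by surfaces on which Lemma 5.3 applies.

*Step 1: coordinates.* Define $a>1$ and $b\in(0,1)$ by $\|e_1\pm y\|=a\pm b$. Set $m=a^2-1$, $\beta=b^2$ and $n=1-\beta$. Then
$$y=ab\,e_1+\sqrt{mn}\,\omega,\qquad A=\frac{an\,e_1-b\sqrt{mn}\,\omega}{m+n}=\|A\|(\cos\vartheta\,e_1-\sin\vartheta\,\omega),$$
and
$$\|A\|^2=\frac n{m+n},\qquad\sin^2\vartheta=\frac{\beta m}{m+n},\qquad S^2=\frac{mn}{m+\beta},\qquad c^2=\frac{(1+m)\beta}{m+\beta}.$$
Let $h=S^2/\|A\|$, so that $h^2=m^2n(m+n)/(m+\beta)^2$. Put
$$P_1=m^2+3m\beta+2\beta n,\qquad P_2=m^2+5m\beta+4\beta=(m+\beta)(m+4c^2).$$
We have $\partial_m\log h^2=P_1/\{m(m+n)(m+\beta)\}>0$, and $(h,\beta)\in(0,\infty)\times(0,1)$ can be used as coordinates.

Let $\mathcal D=\beta\,d/d\beta$ denote differentiation at fixed $h$. Put $\eta=\mathcal D\log m$ and $\phi=\beta/(m+\beta)$. Differentiating $\log h^2$ gives
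$$\eta\Big(2\phi+\frac m{m+n}\Big)=2\phi+\frac\beta n+\frac\beta{m+n}.$$
Hence $\eta>0$ and
$$(1-\eta)\phi=\frac{\beta\{(1-2\beta)m-2\beta n\}}{nP_1},\qquad\mathcal D\log\sin^2\vartheta=\frac{1+m+\eta n}{m+n}=\frac{P_2}{P_1}.\tag{5.6}$$

At fixed $h$, therefore, $m$ increases with $\beta$, and $\vartheta$ increases from $0$ to $\pi/2$. Also $S^2=h\|A\|$ decreases, so $c$ increases. By (5.1),
$$g:=\frac k{\|A\|}=\frac h2\int_0^{1/t}\big\{(1-2uc+u^2)^{-3/2}+(1+2uc+u^2)^{-3/2}\big\}\,du .$$
The integrand is even and convex in $c$, so $g$ is nondecreasing in $\vartheta$.

The map $(m,\beta)\mapsto(ab,\sqrt{mn})$ has absolute Jacobian $(m+n)/(4ab\sqrt{mn})$. Together with (5.6), this yields
$$\|A\|\,dy=h^{d-2}R\,\sin^{d-2}\vartheta\ d\vartheta\,d\omega\,dh,\qquad R=\frac{(1+\beta/m)^{d-1}}{b^{d-2}\,j},\qquad j=\frac{m+4c^2}{m+n}.$$
It now suffices to verify the hypotheses of Lemma 5.3 for each $h$. Take
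$$\widetilde R=\max(R,R_0),\qquad R_0=(1+n/3)\,b^{2-d}.$$
Steps 2 and 3 show that this locally Lipschitz function satisfies, almost everywhere,
$$\mathcal D\log\widetilde R\le-\frac{d-1}2\Big(1-\frac R{\widetilde R}\Big)\frac{P_2}{P_1}.\tag{5.7}$$
Then $\widetilde R$ is nonincreasing, and $\mathcal D(\widetilde R\sin^{d-1}\vartheta)\le R\,\mathcal D(\sin^{d-1}\vartheta)$. As $\beta\to0$, the quantity $(1+\beta/m)^2=n(m+n)/h^2$ stays bounded. Since $1/j\le\beta/\sin^2\vartheta$, $\sin\vartheta\le b$ and $d\ge 3$, we get $\widetilde R\sin^{d-1}\vartheta=O(b)$. Integration then gives (5.3).

*Step 2: proof of (5.7) where $R>R_0$.* Put
$$\chi=\frac m{m+n}\Big(1-\frac1j\Big),\qquad u=\frac\beta{m+n}.$$
Because $c$ increases,
$$\mathcal D\log R\le(d-1)(1-\eta)\phi-\frac{d-2}2+\eta\chi-u .\tag{5.8}$$
We need two bounds.

First, $\chi-u\le1/4$. This is clear if $m\le\beta$. If $m>\beta$, then $c^2=\beta+\phi n\le(1+\beta)/2$, and the claim is equivalent to
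$$m^2+(5-\beta-12c^2)m+4c^2(1+3\beta)\ge0 .$$
The left-hand side is at least $m\{5-\beta-12c^2+4c\sqrt{1+3\beta}\}$. The bracket is concave in $c$ and positive at $c=0$. It is nonnegative at $c^2=(1+\beta)/2$, since
$$8(1+\beta)(1+3\beta)-(1+7\beta)^2=(1-\beta)(7+25\beta).$$

Second, $(1-\eta)\phi\le1/8$. By (5.6) we may assume $\beta<1/2$. Using $1-2\beta\le n^2$ and $P_1\ge m(3\beta+\sqrt{8\beta n})$, we obtain
$$(1-\eta)\phi\le\frac{\beta n}{3\beta+\sqrt{8\beta n}}.$$
This is at most $1/8$, because $\beta(5-8\beta)^2\le125/32<8n$.

If $\eta<1$, these bounds and (5.8) give
$$\mathcal D\log R\le\frac{d-1}8-\frac{d-2}2+\frac14\le0 .$$
Suppose $\eta\ge1$. The inequality $R>R_0$ implies $1/j>(1-\phi)^{d-1}\ge1-(d-1)\phi$, whence $\chi\le(d-1)\phi$. Then (5.8) gives
$$\mathcal D\log R\le-\frac{d-2}2+(\chi-u)+(\eta-1)\{\chi-(d-1)\phi\}<0 .$$

*Step 3: proof of (5.7) where $R\le R_0$.* We have $-\mathcal D\log R_0=(d-3)/2+\iota$, where $\iota=(4+\beta)/\{2(4-\beta)\}\le1$. It is therefore enough to prove $(1-R/R_0)P_2/P_1\le\iota$. Since
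$$\frac R{R_0}\ge\frac{3(m+\beta)^3(m+n)}{(4-\beta)m^2P_2},$$
this follows if $(4+\beta)P_1-2(4-\beta)P_2+6(m+\beta)^3(m+n)/m^2\ge0$. The last expression equals
$$(2+3\beta)m^2+Zm-2\beta(3-\beta n)+\frac{6\beta^2(3-2\beta)}m+\frac{6\beta^3n}{m^2},\qquad Z=6-16\beta+13\beta^2 .$$
By the arithmetic–geometric mean inequality, it is at least $2\beta\{\sqrt{6Z(3-2\beta)}-3\}$. For $\beta\le4/5$ we have $Z(3-2\beta)\ge\frac{14}{13}\cdot\frac75>\frac32$. For $\beta\ge4/5$ we have $Z(3-2\beta)\ge Z\ge1.52$. The expression is thus nonnegative. □

**Proof of Lemma 5.4:** Fix $t$ and $c$. Put $\mu=tc$ and $\ell=\delta D_t$, so that $\ell^2=1-2\gamma\delta c$. Let
$$a=\kappa_t(c)+\gamma c-\delta=\frac{2\gamma\delta^2c(1-\mu)}{\ell(1+\ell)} .$$
For $s\ge t$, let $\Psi(s)=N|F|-B^2$. The hypothesis implies $\Psi(s)<0$. From (5.1), $\partial_sB=-S(1-sc)/D_s^3$ and $(1+\ell)^2\ge4\ell$, we obtain
$$\Psi'(s)=\frac{S^2(2\gamma-as)}{D_s^3},\qquad\Psi(t)=-\frac{4S^2\gamma^4\delta^2c^2}{\ell^2(1+\ell)^2}\ge-\frac{S^2\gamma^3tc^2}{D_t^3}.$$

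The mean of $s'$ over $[t,s]$, with weight $D_{s'}^{-3}$, is at most its mean over $[t,\infty)$, which is
$$\frac{1-tc+cD_t}{D_t-t+c}=t+D_t .$$
Moreover, for $\xi>1$, we have $D_s\le\xi D_t$ if and only if $2\mu-1\le1/\xi$. Let $\Theta=1-a_+(t+D_t)/(2\gamma)$. If $\Theta\ge0$, $1\le\xi_1\le\xi$ and $2\mu-1\le1/\xi_1$, integration of $\Psi'$ gives
$$\Psi(s)\ge\frac{S^2\gamma t}{D_t^3}\big\{\Theta(1-\xi_1^{-2})-\gamma^2c^2\big\}.\tag{5.9}$$
The second conclusion of the lemma is obvious when $\xi\le1/S$. We distinguish three cases.

*Case 1: $c\le0$.* Here $a\le0$ and $\Theta=1$, so (5.9) forces $\xi<1/S$. If $\gamma^2c^2\le3/4$, it also forces $\xi<2$. Otherwise, keeping the term $-as$ in $\Psi'$ adds $(|a|/\delta)(1-1/\xi)$ to the bracket in (5.9). As $\ell^2\le2$, we have $|a|/\delta\ge2\gamma^2c^2/(2+\sqrt2)>0.4$, which forces $\xi<3$.

*Case 2: $0<\mu\le1/2$.* Here
$$c(t+D_t)=\mu+\sqrt{\mu^2+c^2(1-2\mu)}\le1,\qquad\ell^2\ge\frac{(1-\mu)^2}{1+\mu^2}\ge\frac15 .$$
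Thus $1-\Theta\le\delta^2\sqrt{1+\mu^2}/(1+\ell)\le4\delta^2/5$, that is, $\Theta\ge\gamma^2+\delta^2/5$. By (5.9),
$$1-\xi^{-2}<\frac{\mu^2}{t^2+1/5}\le\min(c^2,5/9).$$
Hence $\xi<\min(1/S,3/2)$.

*Case 3: $\mu>1/2$.* Let $\tau=(1-\gamma)/\delta\in(0,1)$ and $\varrho=\max_{0\le v\le1}v(1-v^2)=2/(3\sqrt3)$. Then
$$\frac1t=\frac{2\tau}{1-\tau^2},\qquad\tau^2\le\frac{\varrho c}{2\mu},\qquad\frac\gamma{1-\tau}=\frac{1+\tau}{1+\tau^2}\le1.21 .$$
Let $\Lambda(u)=(1-2uc+u^2)^{-1/2}$. This function is at least $1$ on $[0,1/t]$, because $1/t<2c$. Put $\Lambda_1=\Lambda(1/s)=s/D_s$, and let $\Lambda_2$ be the minimum of $\Lambda$ on $[1/s,1/t]$. From $1/\Lambda(u)\ge1-uc$, (5.2) and (5.1), respectively,
$$|B|\le S\Lambda_1\delta\Big(\tau+\frac c\xi\Big),\qquad N\ge\delta(1-\tau),\qquad|F|\ge\frac{S^2\Lambda_2^3}t\Big(1-\frac1\xi\Big).$$
Consequently
$$\frac{B^2}{N|F|}\le1.21\,\frac{\Lambda_1^2}{\Lambda_2^3}\,\frac{(\tau+c/\xi)^2}{1-1/\xi}.\tag{5.10}$$
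We have $\Lambda_2\ge1$, $1.21\tau^2<1/2$, and $\Lambda_1\le(1-2/\xi)^{-1}$ for $\xi>2$. The right-hand side of (5.10) is therefore less than $1$ once $\xi$ exceeds an absolute constant. This proves the first conclusion.

For the second, suppose first that $\mu\le(1+S)/2$. Then $c^2\le4\mu(1-\mu)$, so $c^2+\mu^2\le4/3$ and
$$\ell^2=1-\frac{2\mu c^2}{c^2+\mu^2}\ge1-\frac{8\mu(1-\mu)}{4-3\mu}\ge\frac19 .$$
It follows that
$$(1-\mu)\,c\,(t+D_t)=(1-\mu)\big(\mu+\ell\sqrt{c^2+\mu^2}\big)\le\frac14+\frac\ell{\sqrt3}\le\ell(1+\ell).$$
Hence $\Theta\ge\gamma^2$, and (5.9) with $\xi_1=1/S$ rules out $\xi\ge1/S$.

Finally, suppose that $\mu>(1+S)/2$ and $v:=1/(\xi S)<1$. Then $1/s+1/t<2c$, so $\Lambda_2=\Lambda_1\ge1$. We also have
$$1-Sv\ge c\sqrt{1-v^2},\qquad v^2\sqrt{1-v^2}\le\varrho,\qquad\tau^2\le\frac{\varrho c}{1+S}.$$
Inserting these in (5.10) gives
$$(1-v^2)\frac{B^2}{N|F|}\le1.21\,\varrho\,\big\{(1+S)^{-1/2}+S\sqrt c\,\big\}^2 .$$
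The bracket is at most $\sqrt{2/3}+1/2$ if $S\le1/2$, and at most $\sqrt{2/3}+\sqrt\varrho<1.44$ if $S\ge1/2$. The right-hand side is thus at most $0.97$. The hypothesis gives $1-v^2\le0.97w^2$, and so
$$\xi^2S^2(1-w^2)\le\frac{1-w^2}{1-0.97w^2}\le1-0.03w^2 .\qquad\square$$

**Proof of Lemma 5.2:** Throughout, $C$ denotes positive absolute constants, and $\nu=\zeta/\gamma$. For $a,n\ge0$, define
$$\Delta(F,a,n)=\tfrac12\{(F+a-n)_++(F-a-n)_+\}-F_+=-\min(F_+,n)+\tfrac12(a-|F-n|)_+ .$$
This is nondecreasing in $a$, nonincreasing in $n$, and nonincreasing in $|F|$ when the sign of $F$ is fixed. By the symmetry $w\mapsto-w$, it suffices to show that
$$\Delta:=\Delta(F,\,2|\zeta wB|,\,\zeta^2N)$$
has nonpositive integral against $dy/|B_t|$.

Under this measure, $\xi$ has density $d\,\xi^{d-1}$ on $(0,\infty)$. The variables $c$ and $w$ are independent, with probability densities at most $C\sqrt d\,S^{d-3}$ and $C\sqrt d\,(1-w^2)^{(d-4)/2}$, and $\mathbb Ew^2=1/(d-1)$.

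The function $\Delta$ vanishes outside
$$\mathcal P=\{\xi\le1\}\cup\{\xi>1,\ w^2B^2>N|F|\},$$
and $\xi\le\xi_0$ on $\mathcal P$ by Lemma 5.4. For $\xi\le\xi_0$,
$$|F|\ge\frac{\gamma^2\delta S^2|1-\xi|}C,\qquad N\ge\frac{\delta S^2}C,\qquad|B|\le\frac{C\gamma\delta}\xi .\tag{5.11}$$
The first two bounds follow from (5.1), (5.2) and $D_s\le C/\delta$. For the third, $D_s\ge S\max(1,s)$ gives $|B|\le t+s$ and $|B|\le t^{-2}+s^{-1}$; use the former if $t\le1$ and the latter otherwise.

*Step 1: the core.* Let $\mathcal C=\{|c|\le\varepsilon,\ |w|\le\varepsilon,\ 7/8\le\xi\le\xi_0\}$, where $\varepsilon$ is a small absolute constant. On $\mathcal C$ we have $|\partial_\xi B|\le t/D_s^2\le C\gamma\delta$, and $|B|\le C\gamma\delta|c|$ at $\xi=1$. By (5.11) and the monotonicity of $\Delta$, there are absolute constants $c_1,C_1>0$, independent of $\varepsilon\le1/2$, such that on $\mathcal C$
$$\frac\Delta{c_1\gamma^2\delta}\le-\min\{(1-\xi)_+,\nu^2\}+\frac12\Big(C_1|\nu w|\big(|c|+|1-\xi|\big)-|1-\nu^2-\xi|\Big)_+ .\tag{5.12}$$
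For large $d$, the first term integrates over $\mathcal C$ to at most $-\frac18\min(\nu^2,1/d)$, as is seen by restricting to $\xi\le1-1/d$.

If $|\nu|>1/2$, then $|1-\nu^2-\xi|\ge|\nu|/4$ on $\mathcal C$, so the second term vanishes when $\varepsilon$ is small. If $|\nu|\le1/2$, use $|1-\xi|\le\nu^2+|1-\nu^2-\xi|$. For small $\varepsilon$, the second term is then at most
$$\tfrac12\big(b-\tfrac12|1-\nu^2-\xi|\big)_+,\qquad\text{where } b=C_1|\nu w|(|c|+\nu^2)\le\frac{\nu^2+c^2}{16}.$$
Its integral in $\xi$ is at most $d\,b^2\exp\{(d-1)(c^2/8-\nu^2/2)\}$. Averaging over $c$ and $w$ gives, for large $d$, at most
$$C\nu^2\Big(\frac1d+\nu^4\Big)e^{-(d-1)\nu^2/2}\le\frac Cd\min\Big(\nu^2,\frac1d\Big).$$
Fix such an $\varepsilon$. For $d$ larger than an absolute constant,
$$\frac1{|B_t|}\int_{\mathcal C}\Delta\,dy\le-\frac{c_1\gamma^2\delta}{16}\min\Big(\nu^2,\frac1d\Big).\tag{5.13}$$

*Step 2: the rest of $\mathcal P$.* We claim that $\xi^2S^2(1-w^2)\le1-\varepsilon'$ on $\mathcal P\setminus\mathcal C$, for an absolute constant $\varepsilon'>0$. Let $\varepsilon_1\in(0,\varepsilon)$ be a small absolute constant. The claim is clear if $\xi<7/8$ or $S\le1/(2\xi_0)$. If $|w|\ge\varepsilon_1$, it is clear for $\xi\le1$ and follows from Lemma 5.4 for $\xi>1$. In the remaining case $|c|>\varepsilon$, and (5.11) gives $\xi\le1+C\varepsilon_1^2$. Then $\xi^2S^2\le1-\varepsilon^2/2$ if $\varepsilon_1$ is small enough, and the claim follows.

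On $\mathcal P\setminus\mathcal C$, the joint density of $(\xi,c,w)$ is therefore at most $Cd^2\xi^4S^2(1-\varepsilon')^{(d-5)/2}$. We also have $\Delta\le(2|\zeta B|-|F|)_+$ and $\Delta\le B^2/N$. By (5.11),
$$\Delta\le C\gamma^2\delta\,\min\Big\{\frac{|\nu|}\xi\,\mathbf 1_{\{\xi|1-\xi|\le C|\nu|/S^2\}},\ \frac1{\xi^2S^2}\Big\}.$$
For any $a>0$, the set $\{\xi>0:\xi|1-\xi|\le a\}$ has length at most $6a$. Hence
$$\frac1{|B_t|}\int_{\mathcal P\setminus\mathcal C}\Delta\,dy\le C\gamma^2\delta\,d^2(1-\varepsilon')^{(d-5)/2}\min(\nu^2,1).\tag{5.14}$$
Since $\min(\nu^2,1)\le d\min(\nu^2,1/d)$, the sum of (5.13) and (5.14) is nonpositive for all $d$ beyond an absolute constant, uniformly in $t$ and $\zeta$. □
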